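# Weighted Means and the General Iterative Method for Equilibrium Systems and Constrained Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short common proof of Duan's two strong convergence theorems for finitely many monotone equilibrium problems coupled with a smooth convex minimization problem in a real Hilbert space. We show that a weighted mean of the iterates clusters weakly only at common solutions, which avoids any proof of asymptotic regularity. The implicit theorem is obtained under its original parameter conditions. For the explicit theorem we assume $\sum\alpha_n=\infty$, a condition that is missing from the printed statement and without which that statement is false. The bounded variation conditions on the resolvent parameters and on the gradient step sizes are not needed.

## 1. Introduction

Fix a real Hilbert space $H\neq\{0\}$ and a nonempty closed convex set $C\subset H$. For a bifunction $F:C\times C\to\mathbb R$, write
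$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge 0\ \text{for all } y\in C\}.$$
Systems of such equilibrium problems were studied by Combettes and Hirstoaga [1]. Given bifunctions $F_1,\dots,F_M$ and a differentiable convex function $f$ whose set of minimizers on $C$ is $U$, we seek a point of
$$\Omega=U\cap\bigcap_{k=1}^M \mathrm{EP}(F_k).$$

The methods considered here descend from Halpern's iteration [2]. In 1992, Wittmann [3] proved its strong convergence in Hilbert space when the weights satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. In 2006, Marino and Xu [4] introduced the general iterative method. In 2011, Xu [5] analyzed gradient projection through averaged mappings, and in 2012 Tian and Liu [6] combined gradient projection with one equilibrium problem. In 2013, Duan [7, Theorems 12 and 13] gave an implicit and an explicit scheme that converge strongly to a point of $\Omega$.

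The shortest earlier route to the explicit theorem known to us adapts the framework of Aoyama, Kimura, Takahashi and Toyoda [8] and of Aoyama and Kimura [9], which uses a reduction of Suzuki [10]. As in [7], one must do four things:

1. bound the differences between consecutive operators by a summable sequence;
2. deduce asymptotic regularity from a lemma on scalar recursions;
3. identify the weak cluster points of the iterates;
4. apply the scalar lemma again.

Maingé's subsequence method [11] avoids the first two tasks when the operators satisfy a uniform descent inequality; see Sulaver [12] for a recent version with freely varying resolvent parameters. That method needs only $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It cannot cover Duan's scheme, for which these two conditions are insufficient (Example 8(c)).

In this paper we solve the basic error recursion directly. The resulting bound involves the iterates only through a weighted mean, so it suffices to locate the weak cluster points of that mean. One lemma does this for both schemes. Tasks 1, 2 and 4 are replaced by a telescoping sum and a summation by parts on the scalar weights. Apart from basic Hilbert space theory, we quote only the existence of the equilibrium resolvent, which is needed to define the schemes.

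The averaging argument in Step 3 of Lemma 4 comes from the nonlinear ergodic theorems of Baillon [13] and Brézis and Browder [14]. The shift invariance of the weights is Lorentz's condition [15]. Closest in spirit is the proof of Shioji and Takahashi [16], who bound Banach limits of the linear error term in Halpern's iteration and then use asymptotic regularity to bound its upper limit. Our observation is that the means generated by the recursion itself make this last passage unnecessary.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. The projection $P_Cx$ is the unique $z\in C$ such that $\langle x-z,y-z\rangle\le0$ for all $y\in C$.

Let $D$ be closed and convex, and let $T:D\to H$ be nonexpansive. Its fixed point set equals
$$\{z\in D:\|Tx-z\|^2\le\|x-z\|^2\text{ for all }x\in D\}.$$
Each of these inequalities is affine in $z$, so the set is closed and convex.

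The next three lemmas are standard; see [17], [5] and [1], respectively. We include their proofs.

**Lemma 1.** *Let $A:H\to H$ be bounded and linear, with $\langle Ah,h\rangle\ge\bar\gamma\|h\|^2$ for some $\bar\gamma>0$ and all $h$. Let $0<\mu<2\bar\gamma/\|A\|^2$ and $\tau=\mu(\bar\gamma-\mu\|A\|^2/2)$. Then $0<\tau\le1/2$, and $\|I-t\mu A\|\le1-t\tau$ for $0<t\le1$.*

*Proof.* We have
$$\|h-t\mu Ah\|^2\le(1-2t\mu\bar\gamma+t^2\mu^2\|A\|^2)\|h\|^2\le(1-2t\tau)\|h\|^2.$$
Taking $t=1$ gives $\tau\le1/2$, and $1-2t\tau\le(1-t\tau)^2$ gives the norm bound. ∎

The gradient $\nabla f$ is called *$\nu$-ism*, where $\nu>0$, if
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\nu\|\nabla f(x)-\nabla f(y)\|^2\qquad(x,y\in C).$$

**Lemma 2.** *Let $f$ be convex with $\nu$-ism gradient. For $0<\lambda\le2\nu$, put $\beta=(2\nu-\lambda)/(4\nu)$ and define $R_\lambda:C\to H$ by*
$$P_C(I-\lambda\nabla f)=\beta I+(1-\beta)R_\lambda.$$
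*Then $R_\lambda$ is nonexpansive and its fixed point set is $U$.*

*Proof.* Let $Q=P_C(I-\lambda\nabla f)$. For $x,y\in C$, put $h=x-y$, $g=\nabla f(x)-\nabla f(y)$ and $d=h-(Qx-Qy)$. Adding the two projection inequalities gives $\langle d-\lambda g,h-d\rangle\ge0$. Hence
$$\langle d,h\rangle\ge\|d\|^2+\lambda\big(\nu\|g\|^2-\langle g,d\rangle\big)\ge\Big(1-\frac{\lambda}{4\nu}\Big)\|d\|^2=\Big(\frac12+\beta\Big)\|d\|^2.$$
Since $(1-\beta)(1+2\beta)\ge1$ for $0\le\beta\le1/2$, we get $2(1-\beta)\langle d,h\rangle\ge\|d\|^2$. This says that $R_\lambda x-R_\lambda y=h-d/(1-\beta)$ has norm at most $\|h\|$.

Finally, $R_\lambda x=x$ means $Qx=x$, that is, $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in C$. By convexity this is equivalent to $x\in U$. ∎

We impose the usual conditions on a bifunction $F$. For all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
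- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under (A1)–(A4), for every $x\in H$ and $r>0$ there is a point $z\in C$ such that
$$F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C);\tag{1}$$
see [18, 1]. This point is the resolvent $T_r^Fx$.

**Lemma 3.** *Let $F$ satisfy (A1)–(A4). If $z=T_r^Fx$ and $z'=T_s^Fx'$, then*
$$\Big\langle\frac{x-z}{r}-\frac{x'-z'}{s},\,z-z'\Big\rangle\ge0.\tag{2}$$
*When $r=s$,*
$$\|z-z'\|^2+\|(x-z)-(x'-z')\|^2\le\|x-x'\|^2.\tag{3}$$
*Thus $T_r^F$ is single-valued and nonexpansive. Its fixed point set is $\mathrm{EP}(F)$.*

*Proof.* Take $y=z'$ in the inequality (1) for $z$, and $y=z$ in the one for $z'$. Adding them and using (A2) gives (2). For $r=s$, expand $\|(z-z')+((x-z)-(x'-z'))\|^2$ and use (2) to obtain (3). For the fixed points, put $z=x$ in (1). ∎

By a *regular mean* we mean a sequence of averages
$$E_N[s_n]=\sum_{n=1}^N a_{N,n}s_n,$$
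where $a_{N,n}\ge0$, $\sum_{n=1}^Na_{N,n}=1$, and $a_{N,n}\to0$ as $N\to\infty$ for each fixed $n$. The terms $s_n$ may be numbers or vectors. If $s_n\to0$, then $E_N[s_n]\to0$. For real terms, $E_N[s_n]^2\le E_N[s_n^2]$.

## 3. Main Result

The following assumptions are in force throughout this section.

- (H1) The bifunctions $F_1,\dots,F_M$ satisfy (A1)–(A4), $f$ is convex with $\nu$-ism gradient, and $\Omega\ne\emptyset$.
- (H2) $A,\mu,\tau$ are as in Lemma 1, $V:C\to H$ is $l$-Lipschitz, $\gamma>0$, and $c:=\tau-\gamma l>0$.
- (H3) $\alpha_n\in(0,1)$ and $\alpha_n\to0$; $\lambda_n\in(0,2\nu)$ and $\beta_n:=(2\nu-\lambda_n)/(4\nu)\to0$; and $r_{k,n}>0$ with $\liminf_n r_{k,n}>0$ for each $k$.

The set $\Omega$ is closed and convex by Lemmas 2 and 3. By Lemma 1, $P_\Omega(I-\mu A+\gamma V)$ is a $(1-c)$-contraction of $\Omega$. Its fixed point $x^*$ is the unique point of $\Omega$ that satisfies
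$$\langle b,p-x^*\rangle\le0\quad(p\in\Omega),\qquad\text{where } b=(\gamma V-\mu A)x^*.\tag{4}$$

Put $S_n=R_{\lambda_n}$ and $\Theta_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}$, and define $G_n:H\to H$ by
$$G_nx=\alpha_n\gamma V\Theta_nx+(I-\alpha_n\mu A)S_n\Theta_nx.$$
By Lemmas 1–3, $G_n$ is a $(1-c\alpha_n)$-contraction and $G_nx^*=x^*+\alpha_nb$. So for $y=G_nx$ we have
$$\|y-x^*-\alpha_nb\|\le(1-c\alpha_n)\|x-x^*\|.$$
The triangle inequality and expansion of the square give, respectively,
$$\|y-x^*\|\le(1-c\alpha_n)\|x-x^*\|+\alpha_n\|b\|,\tag{5}$$
$$\|y-x^*\|^2\le(1-c\alpha_n)\|x-x^*\|^2+2\alpha_n\langle b,y-x^*\rangle.\tag{6}$$

The next lemma controls the last term of (6) on average.

**Lemma 4.** *Assume (H1)–(H3). Let $\{x_n\}\subset H$ be bounded and let $y_n=G_nx_n$. Suppose that a regular mean satisfies*
$$E_N[\varphi(y_n)-\varphi(x_n)]\to0\tag{7}$$
*for every $\varphi:H\to\mathbb R$ that is bounded on bounded sets. Then*
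$$\limsup_{N\to\infty}E_N[\langle b,y_n-x^*\rangle]\le0.$$

*Proof.* By (7), the upper limit in question equals $\limsup_N\langle b,E_N[x_n]-x^*\rangle$. Restrict $N$ to a subsequence along which this upper limit is attained and $E_N[x_n]\rightharpoonup q$ for some $q\in H$. By (4), it suffices to prove that $q\in\Omega$.

*Step 1. The resolvent displacements vanish on average.* Put
$$u_n^0=x_n,\qquad u_n^k=T^{F_k}_{r_{k,n}}u_n^{k-1},\qquad u_n=u_n^M.$$
These points and $S_nu_n$ lie within distance $\|x_n-x^*\|$ of $x^*$, so they are bounded. Hence
$$y_n-S_nu_n=\alpha_n(\gamma Vu_n-\mu AS_nu_n)\to0.\tag{8}$$
Let $d_n=\big(\sum_{k=1}^M\|u_n^k-u_n^{k-1}\|^2\big)^{1/2}$. Apply (3) with $x'=z'=x^*$ and sum over $k$. Together with $\|S_nu_n-x^*\|\le\|u_n-x^*\|$ and (8), this gives
$$d_n^2\le\|x_n-x^*\|^2-\|u_n-x^*\|^2\le\|x_n-x^*\|^2-\|y_n-x^*\|^2+o(1).$$
By (7), $E_N[d_n^2]\to0$, and hence $E_N[d_n]\to0$. Since $\|u_n^k-x_n\|\le Md_n$, it follows that $E_N[u_n^k]\rightharpoonup q$ for every $k$.

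*Step 2. The point $q$ lies in every $\mathrm{EP}(F_k)$.* Let $z=T_1^{F_k}q$. By (2) and $\inf_nr_{k,n}>0$, there is a constant $K$ such that
$$\langle q-z,u_n^k-z\rangle\le\frac1{r_{k,n}}\langle u_n^{k-1}-u_n^k,u_n^k-z\rangle\le Kd_n.$$
Apply $E_N$ and pass to the limit to get $\|q-z\|^2\le0$. Thus $q\in\mathrm{EP}(F_k)$. In particular, $q\in C$ and $\Theta_nq=q$ for all $n$.

*Step 3. The point $q$ lies in $U$.* Now let $z=R_{2\nu}q$. Since $\lambda_n\to2\nu$, we have $S_nq\to z$. By (8),
$$\|y_n-z\|\le\|S_n\Theta_nx_n-S_n\Theta_nq\|+o(1)\le\|x_n-q\|+o(1).$$
Square this inequality, apply $E_N$, and use (7) to replace $y_n$ by $x_n$. We obtain
$$\begin{aligned}0&\ge\limsup_N E_N\big[\|x_n-z\|^2-\|x_n-q\|^2\big]\\&=\lim_N\big(\|q-z\|^2+2\langle E_N[x_n]-q,q-z\rangle\big)=\|q-z\|^2.\end{aligned}$$
Hence $q=R_{2\nu}q$, and $q\in U$ by Lemma 2. ∎

**Theorem 5 (implicit scheme).** *Assume (H1)–(H3). For each $n$, the equations*
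$$u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\qquad x_n=\alpha_n\gamma Vu_n+(I-\alpha_n\mu A)S_nu_n$$
*determine a unique $x_n\in H$. The sequence $\{x_n\}$ converges strongly to the solution $x^*$ of (4).*

*Proof.* The equations say that $x_n$ is the fixed point of the contraction $G_n$. Inequalities (5) and (6) become
$$c\|x_n-x^*\|\le\|b\|,\qquad c\|x_n-x^*\|^2\le2\langle b,x_n-x^*\rangle.$$
Apply Lemma 4 with $y_n=x_n$ and $E_N[s_n]=s_N$. ∎

**Theorem 6 (explicit scheme).** *Assume (H1)–(H3) and*
$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty.$$
*For any $x_1\in H$, the sequence defined by*
$$u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\qquad x_{n+1}=\alpha_n\gamma Vu_n+(I-\alpha_n\mu A)S_nu_n$$
*converges strongly to the solution $x^*$ of (4).*

*Proof.* Here $x_{n+1}=G_nx_n$. By (5) and induction, $\|x_n-x^*\|\le\max\{\|x_1-x^*\|,\|b\|/c\}$.

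*Step 1. The error is bounded by a mean.* Put
$$\pi_0=1,\qquad\pi_n=\frac{\pi_{n-1}}{1-c\alpha_n},\qquad w_n=\pi_n-\pi_{n-1}=c\alpha_n\pi_n.$$
Since $\sum\alpha_n=\infty$, the sequence $\pi_n$ increases to infinity. Therefore
$$E_N[s_n]=\frac1{\pi_N-1}\sum_{n=1}^Nw_ns_n$$
is a regular mean. Multiplying (6) by $\pi_n$ and summing over $n\le N$ gives
$$\|x_{N+1}-x^*\|^2\le\frac{\|x_1-x^*\|^2}{\pi_N}+\frac2c\Big(1-\frac1{\pi_N}\Big)E_N[\langle b,x_{n+1}-x^*\rangle].\tag{9}$$

*Step 2. The mean is asymptotically shift invariant.* For $n\ge2$,
$$w_n-w_{n-1}=c\alpha_nw_n+c(\alpha_n-\alpha_{n-1})\pi_{n-1}.$$
If $|s_n|\le1$ for all $n$, summation by parts gives
$$\begin{aligned}\frac1{\pi_N}\Big|\sum_{n=1}^Nw_n(s_{n+1}-s_n)\Big|&\le\frac1{\pi_N}\Big(w_1+w_N+\sum_{n=2}^N|w_n-w_{n-1}|\Big)\\&\le\frac{w_1}{\pi_N}+c\alpha_N+cE_N[\alpha_n]+c\sum_{n=2}^N|\alpha_n-\alpha_{n-1}|\frac{\pi_{n-1}}{\pi_N}.\end{aligned}\tag{10}$$
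All four terms tend to zero, the last by dominated convergence. Thus $E_N[s_{n+1}-s_n]\to0$ for every bounded real sequence.

Taking $s_n=\varphi(x_n)$ gives (7) with $y_n=x_{n+1}$. Lemma 4 and (9) now yield $x_n\to x^*$. ∎

**Remark 7.** Theorem 5 contains [7, Theorem 12]. Theorem 6 contains [7, Theorem 13] once $\sum\alpha_n=\infty$ is added to that statement. The proof in [7] uses this condition through its scalar lemma, and Example 8(b) shows that it cannot be omitted.

We do not need the following hypotheses of [7]:
$$C+C\subset C,\qquad V(C)\subset C,\qquad\sum_n|r_{k,n+1}-r_{k,n}|<\infty,\qquad\sum_n|\beta_{n+1}-\beta_n|<\infty.$$

In Theorem 6, the condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ may be replaced by $\alpha_{n-1}/\alpha_n\to1$. In that case $c|\alpha_n-\alpha_{n-1}|\pi_{n-1}=o(w_n)$, so the last term of (10) is at most the mean of a null sequence.

## 4. Numerical Result

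A scalar example illustrates Theorem 6 and the role of its two series conditions. The corresponding obstructions for Halpern's iteration are known; see [2, 19].

**Example 8.** Let $H=C=\mathbb R$, $M=1$, $F_1=0$, $r_{1,n}=1$ and $f(x)=x^2/2$. Take $A=I$, $\nu=\bar\gamma=\mu=l=1$, $\gamma=1/4$, and let $V$ be the constant $4v$. Then $\Omega=\{0\}$.

Given $\rho_n\in(0,1)$ increasing to $1$, set $\beta_n=(1-\rho_n)/(3-\rho_n)$. Then $\beta_n$ decreases to $0$ and $S_n=-\rho_nI$. The explicit scheme becomes
$$x_{n+1}=\alpha_nv-(1-\alpha_n)\rho_nx_n.$$
We start from $x_1=1$.

(a) Let $v=0$, $\alpha_n=1/(n+1)$ and $\rho_n=1-\alpha_n$. Theorem 6 applies, and indeed $x_n=(-1)^{n-1}/n^2\to0$.

(b) Let $v=0$, $\alpha_n=1/(n+1)^2$ and $\rho_n=1-\alpha_n$. Every printed hypothesis of [7, Theorem 13] holds, but $\sum\alpha_n<\infty$. The sequence
$$x_n=(-1)^{n-1}\Big(\frac{n+1}{2n}\Big)^2$$
does not converge.

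(c) Let $v=1$, $\rho_n=1-1/(n+1)^2$, $\alpha_{2m-1}=1/(2m)^2$ and $\alpha_{2m}=1/(m+1)$. Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$. By induction $|x_n|\le1$, so $x_{2m}=-x_{2m-1}+O(m^{-2})$. Consequently
$$(m+1)(x_{2m+1}-1)=m(x_{2m-1}-1)+O(1/m).$$
Summation gives $x_{2m+1}\to1\notin\Omega$. Thus the variation condition on $\alpha_n$ cannot simply be deleted.

**Table 1.** Exact values of $x_n$ in cases (a) and (b).

| $n$ | case (a) | case (b) |
|---|---|---|
| 10 | $-10^{-2}$ | $-0.3025$ |
| 100 | $-10^{-4}$ | $-0.255025$ |
| 1000 | $-10^{-6}$ | $-0.25050025$ |

## References

[1] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[2] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[3] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Arch. Math.* 58 (1992), 486–491.

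[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.* 318 (2006), 43–52.

[5] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *J. Optim. Theory Appl.* 150 (2011), 360–378.

[6] M. Tian and L. Liu, "Iterative algorithms based on the viscosity approximation method for equilibrium and constrained convex minimization problem," *Fixed Point Theory Appl.* 2012, article 201.

[7] P. Duan, "General iterative methods for system of equilibrium problems and constrained convex minimization problem in Hilbert spaces," *J. Appl. Math.* 2013, article 957363.

[8] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Anal.* 67 (2007), 2350–2360.

[9] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881.

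[10] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *J. Math. Anal. Appl.* 325 (2007), 342–352.

[11] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Anal.* 16 (2008), 899–912.

[12] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

[13] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *C. R. Acad. Sci. Paris Sér. A–B* 280 (1975), A1511–A1514.

[14] H. Brézis and F. E. Browder, "Nonlinear ergodic theorems," *Bull. Amer. Math. Soc.* 82 (1976), 959–961.

[15] G. G. Lorentz, "A contribution to the theory of divergent sequences," *Acta Math.* 80 (1948), 167–190.

[16] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proc. Amer. Math. Soc.* 125 (1997), 3641–3645.

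[17] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," *Stud. Comput. Math.* 8, North-Holland, 2001, 473–504.

[18] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *Math. Student* 63 (1994), 123–145.

[19] T. Suzuki, "Reich's problem concerning Halpern's convergence," *Arch. Math.* 92 (2009), 602–613.
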